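# Rate-Efficiency through Telescoping Secret Sharing in Distributed Two-Sided Secure Matrix Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large matrix products are often outsourced to servers that must not learn the factors. We consider a user who splits $\mathbf A$ into row blocks and $\mathbf B$ into column blocks and computes $\mathbf{AB}$ on $N$ servers, any $\ell$ of which may collude. Let $\tau=\ell/N$. With one block product per server, the scheme of Kakar, Ebadifar and Sezgin falls short of rate one by about $2\sqrt\tau$, and no degree table reduces this loss below order $\tau^{2/3}$. We study *$c$-fold linear schemes*, in which a server receives $c$ independently keyed linear shares of each matrix, performs $c$ block products and returns one block. Over sufficiently large fields, we construct such a scheme with loss at most $(2c+1)\tau^{2c/(2c+1)}+(2c+2)\tau+4N^{-1/2}$. We also prove a converse for this class. For fixed $c\ge2$ and $N^{1/2-1/(4c)}\ll\ell\ll N$, the least loss of a $c$-fold linear scheme is $(2c+1+o(1))\,\tau^{2c/(2c+1)}$. Thus two products per server already improve the exponent from $2/3$ to $4/5$.

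## I. Introduction

Matrix multiplication dominates the cost of many learning and simulation tasks, which makes it a natural candidate for distribution over many servers. If the servers are not trusted, the matrices have to be masked. The masks create interference in the answers, and the user pays for this interference with additional download.

Chang and Tandon [1] posed the problem of maximizing the download rate $R$ under information-theoretic security. Kakar, Ebadifar and Sezgin [2] split $\mathbf A$ into $r_A$ and $\mathbf B$ into $r_B$ blocks and decode from $Q=(r_A+\ell)(r_B+1)-1$ answers. Their main theorem selects a close-to-optimal partition for this scheme. For small $\tau=\ell/N$, the resulting *loss* $1-R$ is about $2\sqrt\tau$. Later work has followed two directions.

*(i) One product per server.* Degree tables [3], [4] and their algebraic-geometric and cyclic variants [5], [6] reduce $Q$. General frameworks for linear schemes appear in [7], [8]. The work closest to ours is that of Byrne, D'Oliveira and Tait [9]. They prove that every integer degree table has $Q\ge r_Ar_B+(r_Ar_B\ell^2)^{1/3}$, so its loss is $\Omega(\tau^{2/3})$. For $r_A=r_B=\ell=r$, they show that the best such table has $Q=r^2+3r^{4/3}+O(r^{7/6})$.

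*(ii) Several products per server.* Using cross subspace alignment [10], Kakar, Ebadifar and Sezgin [11] reach rate $1-2\tau$ by letting each server add up $N-2\ell$ block products. Jia and Jafar [12] show that this is the capacity in the limit of long inner dimension. With $c$ products per server, cross subspace alignment [13]–[15] gives $Q=(1+1/c)r_Ar_B+2\ell-1$. Its loss therefore exceeds $1/(c+1)$, however small $\tau$ is.

In this paper, we show that each additional product improves the *exponent* of the loss. Our *telescoping secret sharing* scheme has loss about $(2c+1)\tau^{2c/(2c+1)}$ when $\ell$ is not too small. For fixed $c\ge2$ and $N^{1/2-1/(4c)}\ll\ell\ll N$, we prove that both the exponent and the constant are optimal among $c$-fold linear schemes. The converse assumes neither polynomial encoding nor MDS masks. It does assume blockwise linear encoding, independent keys for the $c$ sharings, and linear decoding. Some of our formulas also cover $c=1$, but the contribution concerns $c\ge2$.

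**Notations:** We write $[a:b]=\{a,\dots,b\}$ and $[b]=[1:b]$, and $f\ll g$ means $f/g\to0$. Throughout, $\ell\ge1$ and
$$\tau=\frac{\ell}{N},\qquad \gamma=\frac{2c}{2c+1},\qquad \Lambda=\big(r_Ar_B\,\ell^{2c}\big)^{1/(2c+1)}.$$

## II. System Model

The user holds $\mathbf A\in\mathbb F^{m\times n}$ and $\mathbf B\in\mathbb F^{n\times p}$ over a finite field $\mathbb F$. As in [2], $\mathbf A$ is split into equal row blocks $\mathbf A_1,\dots,\mathbf A_{r_A}$ and $\mathbf B$ into equal column blocks $\mathbf B_1,\dots,\mathbf B_{r_B}$. The user wants all products $\mathbf A_a\mathbf B_b$. Our construction needs $\mathbb F$ to be sufficiently large, while our converse holds over every field.

In a *$c$-fold linear scheme*, server $i$ receives, for each $j\in[c]$, the shares
$$\tilde{\mathbf A}^{(j)}_i=\sum_a\alpha_{ja}(i)\mathbf A_a+\sum_t\rho_{jt}(i)\mathbf K_{jt},\qquad \tilde{\mathbf B}^{(j)}_i=\sum_b\beta_{jb}(i)\mathbf B_b+\sum_t\rho'_{jt}(i)\mathbf L_{jt}.$$
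The coefficients are arbitrary public scalars. The keys $\mathbf K_{jt},\mathbf L_{jt}$ are uniform, mutually independent and independent of the inputs, and there may be any number of them. The server returns the single block
$$\mathbf Z_i=\sum_{j=1}^c\tilde{\mathbf A}^{(j)}_i\Big(\sum_{j'=1}^c u_{jj'}(i)\,\tilde{\mathbf B}^{(j')}_i\Big),\tag{1}$$
where the public scalars $u_{jj'}(i)$ may depend on the server. The schemes in direction (i) have $c=1$. The cross subspace alignment schemes have diagonal $u$.

The *security constraint* requires that the shares of any $\ell$ servers be independent of $(\mathbf A,\mathbf B)$, for every input distribution. The *recovery threshold* $Q\le N$ is the least number such that, for any $Q$ servers, each $\mathbf A_a\mathbf B_b$ is a fixed linear combination of their answers. The *rate* and the *overhead* are
$$R=\frac{r_Ar_B}{Q},\qquad \Delta=Q-r_Ar_B .$$

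## III. Telescoping Secret Sharing Scheme with Matrix Partition

Interference is small when the mask of $\mathbf B$ is aligned with the data of $\mathbf A$, the mask of $\mathbf A$ with the data of $\mathbf B$, and the two masks with each other. These demands conflict, because the two data polynomials must not be aligned. We connect them by a chain of $2c$ masks in which only neighbors are ever multiplied.

Fix positive integers $d,e$ with $ed^{2c}\ge r_A$. Put $g=d^{2c-1}$ and $M=g(er_B+2\ell)$. For $a\in[r_A]$, write $a-1=q_a\,eg+s_a$ with $0\le s_a<eg$, so that $0\le q_a<d$. Define
$$\mathbf A(x)=\sum_{a}\mathbf A_a\,x^{(q_a+1)M+s_a},\qquad \mathbf B(x)=\sum_b\mathbf B_b\,x^{(d+1)M+eg(b-1)},$$
$$\mathbf K_j(x)=\sum_{t=0}^{\ell-1}\mathbf K_{jt}\,x^{td^{2j-1}},\qquad \mathbf L_j(x)=\sum_{t=0}^{\ell-1}\mathbf L_{jt}\,x^{td^{2j-2}},\qquad j\in[c].$$
Server $i$ receives $\tilde{\mathbf A}_i^{(j)}=\mathbf A(x_i)+\mathbf K_j(x_i)$ and $\tilde{\mathbf B}_i^{(j)}=\mathbf B(x_i)+\mathbf L_j(x_i)$. With $\tilde{\mathbf A}_i^{(0)}=\mathbf 0$, it returns
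$$\mathbf Z_i=\sum_{j=1}^c\big(\tilde{\mathbf A}_i^{(j)}-\tilde{\mathbf A}_i^{(j-1)}\big)\tilde{\mathbf B}_i^{(j)}.$$
The coefficient of $\mathbf B(x_i)$ telescopes, so $\mathbf Z_i$ is the value at $x_i$ of
$$\mathbf A(x)\mathbf B(x)+\mathbf A(x)\mathbf L_1(x)+\mathbf K_c(x)\mathbf B(x)+\sum_{j=1}^c\mathbf K_j(x)\mathbf L_j(x)-\sum_{j=2}^c\mathbf K_{j-1}(x)\mathbf L_j(x).\tag{2}$$

The desired product $\mathbf A_a\mathbf B_b$ has exponent $(d+2+q_a)M+s_a+eg(b-1)$. Since $s_a+eg(b-1)<M$, these exponents are distinct and at least $(d+2)M$. The interference consists of three parts.

- The exponents of $\mathbf A(x)\mathbf L_1(x)$ form at most $d$ intervals, of total size at most $r_A+d(\ell-1)$.
- The exponents of $\mathbf K_c(x)\mathbf B(x)$ lie in $(d+1)M+g\cdot[0:e(r_B-1)+\ell-1]$.
- The exponents of the key products lie in the sets $d^s\cdot[0:(d+1)(\ell-1)]$, $s\in[0:2c-2]$. For $s\ge1$, the first $\ell$ elements of a set belong to the previous one. The union thus has at most $\ell+(2c-1)d(\ell-1)$ elements.

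All interference exponents are smaller than $(d+2)M$. Hence every desired product is a coefficient of (2).

Let $\mathcal E$ be the set of exponents in (2), and let $N\ge|\mathcal E|$. Choose $x_1,\dots,x_N$ so that the powers $x_i^g$ are distinct and all maximal minors of $(x_i^t)_{i\in[N],t\in\mathcal E}$ are nonzero. This asks that finitely many nonzero polynomials do not vanish, which is possible over a large field. Any $|\mathcal E|$ answers then determine (2).

For security, note that the powers $x_i^{d^s}$ are distinct for each $s\le 2c-1$. On any $\ell$ servers, each key polynomial is therefore evaluated through an invertible Vandermonde matrix. All masks seen by these servers are uniform and independent.

We conclude that
$$\Delta\le r_A+e(r_B-1)+2\ell+2cd(\ell-1).\tag{3}$$
The choice $d=\lceil\Lambda/\ell\rceil$, $e=\lceil\Lambda/r_B\rceil$ satisfies $ed^{2c}\ge r_A$ and gives
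$$\Delta\le(2c+1)\Lambda+r_A+r_B+(2c+2)\ell.\tag{4}$$

We now consider the two optimization problems of [2]. Here the optimization ranges over all partitions *and all secure $c$-fold linear schemes*:
$$R^\star_c=\max\{R:\ Q\le N\},\tag{5}$$
$$\breve Q_c=\min\{Q:\ R\ge R_{\rm th}\}.\tag{6}$$
In (5) we put $R_c^\star=0$ if no scheme exists. In (6) we assume that enough servers are available.

## IV. Solution of the Rate Problem (5) and Discussion

**Theorem 1.**

(i) For all $c\ge1$ and $1\le\ell\le N$, over a sufficiently large field,
$$\frac{\max\{\tau^\gamma,\,N^{-1/2}\}}{c+1}\ \le\ 1-R^\star_c\ \le\ (2c+1)\tau^\gamma+(2c+2)\tau+4N^{-1/2}.$$

(ii) Let $c\ge2$ be fixed and let $\tau\to0$. Then $1-R_c^\star\ge(2c+1-o(1))\tau^\gamma$. Consequently, if $N^{1/2-1/(4c)}\ll\ell\ll N$ and the field is sufficiently large,
$$R^\star_c=1-(2c+1+o(1))\Big(\frac{\ell}{N}\Big)^{\frac{2c}{2c+1}}.$$

*Proof.* Put $\epsilon=(2c+1)\tau^\gamma+(2c+2)\tau+2N^{-1/2}$. The upper bound in (i) is trivial if $N(1-\epsilon)<1$. Otherwise take $r_A=r_B=r=\lfloor\sqrt{N(1-\epsilon)}\rfloor$. Then $\Lambda\le N\tau^\gamma$, and (4) gives $Q\le r^2+\epsilon N\le N$. The rate is at least $r^2/N\ge1-\epsilon-2N^{-1/2}$.

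The lower bounds rest on the Appendix. Lemma 4 gives $Q\le(2c+1)!\,\Delta^{2c+1}/\ell^{2c}$. Since $(2c+1)!\le(c+1)^{2c+1}$, we get $\Delta/Q\ge(\ell/Q)^\gamma/(c+1)$. Lemma 1(c) gives $Q\le c^2\Delta^2+\Delta\le(c+1)^2\Delta^2$, so $\Delta/Q\ge Q^{-1/2}/(c+1)$. As $1-R=\Delta/Q$ and $Q\le N$, this proves (i).

For (ii), it suffices to consider schemes with $1-R\le(2c+1)\tau^\gamma$. Then $R\to1$, and $\Delta\ge2\ell$ implies $r_Ar_B/\ell\ge2R/(1-R)\to\infty$. Lemma 5 yields
$$1-R\ge(2c+1-o(1))\frac{\Lambda}{Q}=(2c+1-o(1))\,R^{\frac1{2c+1}}\Big(\frac{\ell}{Q}\Big)^\gamma\ge(2c+1-o(1))\tau^\gamma .$$
Finally, $\ell\gg N^{1/2-1/(4c)}$ is equivalent to $\tau^\gamma\gg N^{-1/2}$. ∎

**Remark 1 (Comparison).** For small $\tau$, the loss is about $2\tau^{1/2}$ in [2] and $\Omega(\tau^{2/3})$ for every integer degree table [9]. With two products per server, cross subspace alignment loses more than $1/3$. Our scheme with $c=2$ loses $(5+o(1))\tau^{4/5}$ when $N^{3/8}\ll\ell\ll N$.

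**Remark 2 (Fixed partition).** By (4) and Lemma 5, the least overhead for fixed $c\ge2$ is $(2c+1+o(1))\Lambda$ whenever $r_A+r_B+\ell\ll\Lambda$. In the balanced case $r_A=r_B=\ell=r$ of [9], the least threshold of a $c$-fold linear scheme is therefore
$$r^2+(2c+1+o(1))\,r^{1+\frac1{2c+1}}.$$
For $r=1000$, the table in [9, Corollary 3] has overhead $30891$ with one product per server. With two products, cross subspace alignment has overhead $501999$, whereas (3) with $d=e=4$ gives at most $22980$.

**Remark 3 (Upper bound).** No $c$-fold linear scheme exceeds rate $1-2\tau$, by Lemma 1(c). Let $\sqrt N\le\ell\ll N$. With $c=\lceil\frac12\ln\frac1\tau\rceil$, Theorem 1(i) gives loss $O(\tau\log\frac1\tau)$, which is within a logarithmic factor of this limit. Cross subspace alignment needs $c=\Omega\big(1/(\tau\log\frac1\tau)\big)$ for the same loss. The lower bound in (i) shows that $c=\Omega(\log\frac1\tau/\log\log\frac1\tau)$ is necessary.

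**Remark 4 (Complexity).** Each server receives $c(mn/r_A+np/r_B)$ symbols and performs $c\,mnp/(r_Ar_B)$ multiplications. Both figures are $c$ times those of [2] at the same partition, and this is the price of the higher rate. The answer has the same size as in [2]. The user only forms linear combinations of blocks.

## V. Solution of the Recovery Threshold Problem (6)

**Theorem 2.** Fix $c\ge2$ and let $\epsilon=1-R_{\rm th}\to0$ with $\ell\,\epsilon^{1-1/(2c)}\to\infty$. Over a sufficiently large field,
$$\breve Q_c=(1+o(1))\;\ell\,\Big(\frac{2c+1}{\epsilon}\Big)^{1+\frac1{2c}},$$
and this is attained with any number of stragglers.

*Proof.* A scheme with $R\ge1-\epsilon$ has $\ell/Q\le\epsilon/2$ by Lemma 1(c). Restrict it to $Q$ servers. Theorem 1(ii) gives $\epsilon\ge(2c+1-o(1))(\ell/Q)^\gamma$, which is the lower bound.

Conversely, fix $\eta>0$ and put $N_0=\lceil(1+\eta)\ell((2c+1)/\epsilon)^{1/\gamma}\rceil$. The hypotheses imply $\ell/N_0\ll\epsilon$ and $N_0^{-1/2}\ll\epsilon$. The scheme in the proof of Theorem 1(i) then has $Q\le N_0$ and loss at most $((1+\eta)^{-\gamma}+o(1))\epsilon\le\epsilon$. By Section III, it keeps these bounds for every $N\ge N_0$. Let $\eta\to0$. ∎

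For comparison, the scheme of [2] needs about $4\ell/\epsilon^2$ answers.

## VI. Concluding Remarks

A chain of $2c$ masks splits the interference into $2c+1$ parts whose sizes are constrained through their product. Balancing these parts gives the loss $(2c+1)\tau^{2c/(2c+1)}$. For fixed $c\ge2$ and in the range of Theorem 1(ii), this is asymptotically optimal among $c$-fold linear schemes. Our proof of the sharp constant does not cover $c=1$. The converse also does not address correlated keys, nonlinear schemes, or encoders that mix entries inside a block.

## Appendix: Converse for $c$-Fold Linear Schemes

Fix a scheme and keep only $Q$ of its servers. As in [7], [8], we view each coefficient as a vector indexed by the servers and multiply vectors pointwise. For subspaces $V,W$, the space $VW$ is the span of all products. For a set $J$ of servers, $|V|_J$ is the dimension of the restriction of $V$ to $J$. We identify this restriction with $V\mathbf 1_J$. The support of a subspace is the union of the supports of its vectors.

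Each of the $2c$ sharings is a *vertex*, of type $A$ or $B$. Let $\mathcal M_v$ be the span of the key coefficient vectors of vertex $v$. For $v$ of type $A$ and $w$ of type $B$, write $u_{vw}=u_{wv}$ for the coefficient in (1), and put
$$\hat\alpha_{wa}=\sum_vu_{vw}\alpha_{va},\qquad \hat\beta_{vb}=\sum_wu_{vw}\beta_{wb},\qquad z_{ab}=\sum_{v,w}\alpha_{va}u_{vw}\beta_{wb}.$$
Let $\mathcal P_w=\operatorname{span}_a\hat\alpha_{wa}$ and $\mathcal P_v=\operatorname{span}_b\hat\beta_{vb}$. For a vertex $v$ of either type, let $\mathcal W_v=\mathcal P_v+\sum_wu_{vw}\mathcal M_w$, where $w$ runs over the other type. The *desired* and *interference* spaces are
$$\mathcal D=\operatorname{span}_{a,b}z_{ab},\qquad \mathcal I=\sum_v\mathcal W_v\mathcal M_v .$$

**Lemma 1.**

(a) $\dim\mathcal D=r_Ar_B$ and $\dim\mathcal I\le\Delta$.

(b) On any set of at most $\ell$ servers, each data vector ($\alpha_{va}$ or $\beta_{vb}$) of a vertex $v$ agrees with some element of $\mathcal M_v$.

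(c) $\Delta\ge2\ell$ and $\Delta\ge\max\{r_A,r_B\}/c$.

*Proof.* (a) In the expansion of (1), $z_{ab}$ is the coefficient of $\mathbf A_a\mathbf B_b$, and the coefficients of the products involving a key span $\mathcal I$. Set all but one left factor and one right factor to zero. This shows that the functional decoding $\mathbf A_a\mathbf B_b$ equals $1$ on $z_{ab}$ and vanishes on $\mathcal I$ and on all other $z_{a'b'}$. So the $z_{ab}$ are independent modulo $\mathcal I$.

(b) Otherwise some linear combination of these shares would cancel the keys but not the data.

Both (a) and (b) are rank conditions and survive field extension. For all dimension arguments we may therefore take $\mathbb F$ infinite. Every subspace $X$ then has an element that is nonzero on its whole support, so
$$|V|_J\le|VX|_J\qquad\text{whenever }J\subseteq\operatorname{supp}X.\tag{7}$$

(c) Take two sets of at most $\ell$ servers whose union has size $\min\{Q,2\ell\}$. By (b), for every input there are keys that make all $A$-shares vanish on the first set and all $B$-shares on the second. The $r_Ar_B$ linearly independent functions $\mathbf A_a\mathbf B_b$ are then combinations of the remaining answers. Hence $Q-2\ell\ge r_Ar_B$.

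Next, for each $w$ of type $B$, choose $f_w\in\mathcal M_w$ of maximal support. Map $\xi\in\mathbb F^{r_A}$ to $\big(f_w\sum_a\xi_a\hat\alpha_{wa}\big)_w\in\mathcal I^{\,c}$, the direct sum of $c$ copies of $\mathcal I$. By (b), $\beta_{wb}$ vanishes wherever $f_w$ does. If $\xi$ is in the kernel, then $\sum_a\xi_az_{ab}=0$, and so $\xi=0$. Thus $r_A\le c\Delta$, and likewise $r_B\le c\Delta$. ∎

The next lemma is a relative form of Petridis's inequality [16]. Linear versions of that inequality are due to Lecouvey [17] and to Beck and Lecouvey [18]. The proof follows Petridis's argument.

**Lemma 2.** Let $W,V,Z$ be subspaces with $\dim(WV+Z)-\dim Z\le x$, and let $\theta>0$. There is a subspace $X\subseteq V$ of codimension less than $\theta$ such that, for all subspaces $C$ and all sets $J$,
$$|WXC|_J\le\frac x\theta\,|XC|_J+|ZC|_J .$$

*Proof.* If $x=0$, take $X=V$. Otherwise let $\varphi(X)=\dim(WX+Z)-\dim Z$. Choose $X\subseteq V$ of largest dimension among the minimizers of $\varphi(X)-\frac x\theta\dim X$. If $X\ne V$, then $\frac x\theta(\dim V-\dim X)<\varphi(V)-\varphi(X)\le x$, which bounds the codimension. Minimality also gives
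$$\varphi(X)-\varphi(X')\le\tfrac x\theta(\dim X-\dim X')\qquad\text{for all }X'\subseteq X.$$

Replacing $C$ by $C\mathbf 1_J$, we may ignore $J$. Let $y_1,y_2,\dots$ be a basis of $C$, let $C_t$ be the span of its first $t$ elements, and put $X'_t=\{f\in X:fy_t\in XC_{t-1}\}$. Then $\dim X-\dim X'_t=\dim XC_t-\dim XC_{t-1}$.

Multiplication by $y_t$ maps $WX+Z$ onto $(WXC_t+ZC)/(WXC_{t-1}+ZC)$, and its kernel contains $WX'_t+Z$. This quotient therefore has dimension at most $\frac x\theta(\dim XC_t-\dim XC_{t-1})$. Summing over $t$ proves the lemma. ∎

Put $\kappa=\Delta/\ell\ge1$. For the purpose of induction, a *system* is any collection of coefficient vectors as above, with any number of vertices and servers, that satisfies Lemma 1(b) and $\dim\mathcal I\le\Delta$.

Let $\Gamma_i$ be the bipartite graph whose edges are the pairs $vw$ with $u_{vw}(i)\ne0$. At each server, choose a matrix $u^+$ with $uu^+u=u$, working separately on each connected component of $\Gamma_i$. Then
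$$z_{ab}=\sum_{v,w}\hat\alpha_{wa}\,u^+_{wv}\,\hat\beta_{vb},\qquad u^+_{wv}(i)=0\ \text{ unless $v,w$ are connected in }\Gamma_i.\tag{8}$$

**Lemma 3.** In a system, suppose that subspaces $X_v\subseteq\mathcal M_v$ satisfy
$$|\mathcal W_vX_vC|_J\le\sigma\,|X_vC|_J\qquad\text{for all }v,\,C,\,J.\tag{9}$$
Let $G$ be the intersection of their supports. If $J\subseteq G$ and $v_1,\dots,v_t$ is a path in $\Gamma_i$ for all $i\in J$, then
$$|\mathcal P_{v_1}\mathcal P_{v_t}|_J\le\sigma^t\Delta,\qquad |X_{v_1}\mathcal P_{v_t}|_J\le\sigma^{t-1}\Delta,\qquad |X_{v_1}X_{v_t}|_J\le\sigma^{t-2}\Delta,$$
where the last bound requires $t\ge2$.

*Proof.* For an edge $vw$ of the path, (7) and (9) give $|X_vC|_J\le|u_{vw}X_vX_wC|_J\le\sigma|X_wC|_J$. Similarly, $|\mathcal P_vC|_J\le\sigma|X_vC|_J$. Move along the path with $C=\mathcal P_{v_t}$ or $C=X_{v_t}$. Finish with $X_{v_t}\mathcal P_{v_t}\subseteq\mathcal I$ or $u_{v_{t-1}v_t}X_{v_{t-1}}X_{v_t}\subseteq\mathcal I$, respectively. ∎

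**Lemma 4.** Consider a system with $s$ vertices.

(a) $\dim\mathcal D+\Delta\le(s+1)!\,\Delta\kappa^s$.

(b) If $X\subseteq\mathcal M_v$ has codimension less than $\ell$ and vanishes on $J$, then $|\mathcal D|_J\le s!\,\Delta\kappa^{s-1}$.

*Proof.* We use induction on $s$. For $s=0$ we have $\mathcal D=0$. Assume (a) for $s-1$ vertices.

(b) By symmetry, let $v$ be of type $A$. Since $|\mathcal M_v|_J\le\ell-1$, there is a set $J_0\subseteq J$ of at most $\ell-1$ servers whose values determine every element of $\mathcal M_v$ on $J$. Apply Lemma 1(b) to $J_0\cup\{i\}$ for each $i\in J$. The resulting elements of $\mathcal M_v$ agree on $J_0$, hence on $J$. So each $\alpha_{va}$ agrees on all of $J$ with one element of $\mathcal M_v$.

Now restrict to $J$ and delete $v$. This changes $z_{ab}$ by $\alpha_{va}\hat\beta_{vb}\in\mathcal I\mathbf 1_J$. It changes $\hat\alpha_{wa}$ by $u_{vw}\alpha_{va}$, whose product with $\mathcal M_w$ lies in $\mathcal I\mathbf 1_J$. We obtain a system with $s-1$ vertices and spaces $\mathcal D',\mathcal I'$ such that $\mathcal I'\subseteq\mathcal I\mathbf 1_J$ and $\mathcal D\mathbf 1_J\subseteq\mathcal D'+\mathcal I\mathbf 1_J$. The induction hypothesis gives (b).

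(a) Apply Lemma 2 with $(W,V,Z)=(\mathcal W_v,\mathcal M_v,0)$, $x=\Delta$ and $\theta=\ell$. This gives subspaces $X_v$ satisfying (9) with $\sigma=\kappa$. By (b), the servers outside $G$ contribute at most $s\cdot s!\,\Delta\kappa^{s-1}$ to $\dim\mathcal D$.

At each server in $G$, assign a connecting path to each connected pair in (8). Grouping by paths and applying Lemma 3, each possible path contributes at most $\Delta\kappa^s$. If there are $s_A$ and $s_B$ vertices of the two types, the number of paths from type $A$ to type $B$ is at most $\min\{s_A,s_B\}\,s_A!\,s_B!\le s!-1$. Adding these contributions and $\Delta$ gives (a). ∎

It remains to obtain the sharp constant. We show that only paths through all vertices matter, and that their parts of the interference occupy almost independent subspaces.

**Lemma 5.** Fix $c\ge2$. As $r_Ar_B/\ell\to\infty$, every $c$-fold linear scheme has $\Delta\ge(2c+1-o(1))\Lambda$.

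*Proof.* Put $h=2c\ge4$ and fix $\delta\in(0,1)$. Constants in $O(\cdot)$ depend only on $c$ and $\delta$. We prove
$$\dim\mathcal D\le\frac{\Delta\kappa^h}{(1-\delta)^h(h+1)^{h+1}}+O\big(\Delta\kappa^{h-1/3}\big).\tag{10}$$
Lemma 4(a) forces $\kappa\to\infty$. Since $\Delta\kappa^h=\Delta^{h+1}/\ell^h$ and $\delta$ is arbitrary, (10) implies the lemma.

*Step 1: Reduction to spanning paths.* Lemma 2 gives subspaces $X_v\subseteq\mathcal M_v$ of codimension less than $\delta\ell$ that satisfy (9) with $\sigma=\kappa/\delta$. Define the subspaces
$$E_v=\mathcal P_vX_v,\qquad E_{vw}=u_{vw}X_vX_w$$
of $\mathcal I$. By (9), both $|E_vC|_J$ and $|E_{vw}C|_J$ are at most $\sigma|X_vC|_J$.

Let $\pi=(v_1,\dots,v_h)$ range over the alternating orderings of all vertices that start with type $A$. Let $G_\pi$ be the set of $i\in G$ for which $\Gamma_i$ is exactly the path $\pi$.

A shortest path has no chords. So if a shortest path in $\Gamma_i$ contains all $h$ vertices, it is the whole graph. At any server of $G$ outside $\bigcup_\pi G_\pi$, every connected pair in (8) is therefore joined by a path with fewer than $h$ vertices. On $G_\pi$, the same holds for every pair except $v_1,v_h$. Lemmas 3 and 4(b) give
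$$\dim\mathcal D\le\sum_\pi|\mathcal D|_{G_\pi}+O(\Delta\kappa^{h-1}),\tag{11}$$
$$|\mathcal D|_J\le|\mathcal P_{v_1}\mathcal P_{v_h}|_J+O(\Delta\kappa^{h-1})\qquad\text{for }J\subseteq G_\pi.\tag{12}$$

For fixed $\pi$, abbreviate $X_t=X_{v_t}$, $F_t=E_{v_tv_{t+1}}$, $\mathcal P=\mathcal P_{v_1}$ and $\mathcal P'=\mathcal P_{v_h}$. For $J\subseteq G_\pi$, (9) and Lemma 3 give
$$|F_t\mathcal P|_J\le\sigma^t\Delta,\qquad |F_t\mathcal P'|_J\le\sigma^{h-t}\Delta,\qquad |E_{v_t}\mathcal P'|_J\le\sigma^{h-t+1}\Delta,\tag{13}$$
$$|F_1X_1|_J\le\sigma\Delta,\qquad \max\{|F_tX_1|_J,\ |E_{v_t}X_1|_J\}\le\sigma^{t-1}\Delta\quad(t\ge2).\tag{14}$$
For the first bound in (14), use $|F_1X_1|_J\le\sigma|X_2X_1|_J$.

*Step 2: The key products are almost independent.* Let $\lambda=\kappa^{h-1/3}$. Choose $H_\pi\subseteq G_\pi$ to maximize $|\mathcal D|_{H_\pi}-\lambda|\mathcal I|_{H_\pi}$. Comparison with $G_\pi$ gives
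$$|\mathcal D|_{G_\pi}\le|\mathcal D|_{H_\pi}+\lambda\Delta.\tag{15}$$
If a subspace $Y\subseteq\mathcal I\mathbf 1_{H_\pi}$ has support $J$, comparison with $H_\pi\setminus J$ gives
$$\lambda\dim Y\le\lambda\big(|\mathcal I|_{H_\pi}-|\mathcal I|_{H_\pi\setminus J}\big)\le|\mathcal D|_{H_\pi}-|\mathcal D|_{H_\pi\setminus J}\le|\mathcal D|_J.\tag{16}$$

For $t\in[h-2]$, consider the overlap
$$U=F_t\mathbf 1_{H_\pi}\cap(F_{t+1}+\dots+F_{h-1})\mathbf 1_{H_\pi},$$
and suppose that $\mu=\dim U>0$. By (13), $\dim U\mathcal P=O(\Delta\kappa^t)$ and $\dim U\mathcal P'=O(\Delta\kappa^{h-t-1})$. Apply Lemma 2 with $(W,V,Z)=(\mathcal P,U,0)$ and $\theta=\mu/2$. We obtain $Y\subseteq U$ with $\dim Y>\mu/2$. On its support $J$, (7) gives
$$|\mathcal P\mathcal P'|_J\le|\mathcal PY\mathcal P'|_J\le\frac{2\dim U\mathcal P}{\mu}\,\dim U\mathcal P'=O\big(\Delta^2\kappa^{h-1}/\mu\big).$$
By (12), (16) and $\mu\le\Delta$, it follows that $\lambda\mu=O(\Delta^2\kappa^{h-1}/\mu)$. Hence $\mu=O(\Delta\kappa^{-1/3})$.

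The kernel of the summation map on $\bigoplus_tF_t\mathbf 1_{H_\pi}$ has dimension equal to the sum of these overlap dimensions, which is $O(\Delta\kappa^{-1/3})$. Put $H=\bigcup_\pi H_\pi$ and $x_{vw}=|E_{vw}|_H$. The space $E_{vw}$ vanishes on $H_\pi$ unless $vw$ is an edge of $\pi$. Restriction to the sets $H_\pi$ thus embeds the kernel of the summation map on $\bigoplus_{vw}E_{vw}\mathbf 1_H$ in the direct sum of the kernels just bounded. With $E=\sum_{vw}E_{vw}$, we conclude that
$$\sum_{vw}x_{vw}\le\dim E+O(\Delta\kappa^{-1/3}).\tag{17}$$

*Step 3: Weights for the two ends.* For $v$ of type $B$, let $Z_v$ be the sum of $E$ and all $E_{v'}$ with $v'\ne v$ of type $B$. For $v$ of type $A$, let $Z_v$ be the sum of $E$ and all $E_{v'}$ with $v'\ne v$. Put $x_v=\dim(E_v+Z_v)-\dim Z_v$.

Starting from $E$, add the spaces $E_v$ one at a time, those of type $B$ first. Each addition increases the dimension by at least $x_v$. By (17), the total weight satisfies
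$$x_{\rm tot}=\sum_vx_v+\sum_{vw}x_{vw}\le\Delta\big(1+O(\kappa^{-1/3})\big).\tag{18}$$
Moreover, (13) and (14) give, for $J\subseteq G_\pi$,
$$|Z_{v_1}\mathcal P'|_J=O(\Delta\kappa^{h-1}),\qquad |Z_{v_h}X_1|_J=O(\Delta\kappa^{h-2}).\tag{19}$$
The second estimate is where $c\ge2$ is needed, because of the term $F_1X_1$.

*Step 4: A product bound for each path.* Fix $\pi$ and let $\theta=(1-\delta)\ell$. Apply Lemma 2 with this $\theta$ to the following triples $(W,V,Z)$:

- $(\mathcal P,X_1,Z_{v_1})$, with $x=x_{v_1}$;
- $(\mathcal P',X_h,Z_{v_h})$, with $x=x_{v_h}$;
- $(X_t\mathbf 1_{H_\pi},X_{t+1},0)$, with $x=x_{v_tv_{t+1}}$, for $t\in[h-2]$.

Each resulting subspace has codimension less than $\delta\ell+\theta=\ell$ in its space $\mathcal M_v$. Let $J$ be the set of servers of $H_\pi$ that lie in all their supports. By Lemma 4(b), $|\mathcal D|_{H_\pi\setminus J}=O(\Delta\kappa^{h-1})$. On $J$, we insert these subspaces by (7) and use Lemma 2 together with (19):
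$$|\mathcal P\mathcal P'|_J\le\frac{x_{v_1}}\theta|X_1\mathcal P'|_J+O(\Delta\kappa^{h-1}),$$
$$|X_1\mathcal P'|_J\le\frac{x_{v_h}}\theta|X_1X_h|_J+O(\Delta\kappa^{h-2}),$$
$$|X_tX_h|_J\le\frac{x_{v_tv_{t+1}}}\theta|X_{t+1}X_h|_J\qquad(t\in[h-2]).$$
Also, $|X_{h-1}X_h|_J\le x_{v_{h-1}v_h}$ and $x_{v_1}/\theta=O(\kappa)$. With (12), this yields
$$|\mathcal D|_{H_\pi}\le\frac{x_\pi}{\theta^h}+O(\Delta\kappa^{h-1}),\qquad x_\pi=x_{v_1}x_{v_h}\prod_{t=1}^{h-1}x_{v_tv_{t+1}}.\tag{20}$$

*Step 5: Summing over the paths.* We claim that
$$\sum_\pi x_\pi\le\Big(\frac{x_{\rm tot}}{h+1}\Big)^{h+1}.\tag{21}$$
A similar inequality for weighted cycles appears in [19].

Join a source to each vertex $v$ of type $A$, and a sink to each vertex $v$ of type $B$, by an edge of weight $x_v$. Then $x_\pi$ is the product of the weights along a spanning path from source to sink. For an initial segment of such a path, let $\Phi$ be the sum, over its completions, of the product of the remaining weights. Let $y$ be the total weight of the edges from its last vertex to unvisited vertices. Then $\Phi$ is at most $y$ times the largest value of $\Phi$ over one-step extensions.

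Start at the source and always take a maximizing extension. This gives $\sum_\pi x_\pi\le y_0y_1\cdots y_h$. The numbers $y_t$ are the weights of disjoint sets of edges, so their sum is at most $x_{\rm tot}$. The inequality of arithmetic and geometric means proves (21).

Combining (11), (15), (18), (20) and (21) gives (10). This completes the proofs of Lemma 5 and Theorem 1. ∎
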